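# How Much Adversarial Robustness Does the Mixup Loss Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains a classifier on random interpolations of labeled examples. Zhang et al. (2021) explained its robustness by showing that a quadratic approximation of the Mixup loss dominates a quadratic approximation of an adversarial loss. Their attack radius depends on the model and is at most a fraction of its smallest margin. We prove a sharp comparison between the losses themselves. For logistic regression on centered data with no training errors, the Mixup loss dominates the adversarial loss over the fixed set $\kappa Z$, where $Z$ is the centroid body of the inputs and $\kappa=\mathbb E[\lambda(1-\lambda)]$. In any norm, this gives a radius of $\kappa$ times the *average* margin. The constant $\kappa$ is optimal for every mixing distribution. We also treat training errors and multiple classes, and we bound the robust test error. For ReLU networks, the exact comparison holds when the last hidden layer is mixed, and can fail at every radius when the inputs are mixed.

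## 1 Introduction

Mixup (Zhang et al., 2018) replaces training examples by convex combinations $\lambda(x_i,y_i)+(1-\lambda)(x_j,y_j)$ with a random weight $\lambda$. It computes no adversarial examples, yet it often makes a model harder to attack. We describe the existing explanation of this effect and then our improvements.

*Adversarial robustness.* Zhang et al. (2021) expand the Mixup loss and an adversarial loss to second order. They prove that the first expansion dominates the second whenever the model makes no training errors. This leaves three gaps. The expansion parameter $1-\lambda$ is not small in practice, and the remainder is not controlled. The perturbation set changes with the model, whereas adversarial training uses a fixed set. Finally, for a linear model the radius is at most half the distance from the data to the decision boundary, so one nearby point makes it negligible.

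*Generalization.* The same paper bounds the clean test loss over classes defined by the quadratic regularizer. That bound concerns neither the exact Mixup loss nor performance under attack.

**Our contributions.** Our main result, Theorem 3.1, closes all three gaps for logistic regression, and its constant cannot be increased for any mixing distribution. Theorem 3.2 extends the comparison, at a reduced radius, to every linear model with smaller training loss than the zero model. For ReLU networks, we prove an exact result for last-layer mixing and rule one out for input mixing. In the latter case we strengthen the second-order theorem by adding a perturbation set that involves no cosine factor. Lastly, we bound the robust test error of linear models by the Mixup training loss, for every data distribution.

**Outline of the paper.** Section 2 fixes the setting. Section 3 states the results on regularization, robustness and generalization, in that order. Section 4 lists open questions, and the Appendix contains the proofs.

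### 1.1 Related work

The closest results are Theorems 3.1–3.3 of Zhang et al. (2021). Analogous comparisons are known for interpolated adversarial training (Lamb et al., 2022), robustness transfer (Awais et al., 2021), noisy feature mixing (Lim et al., 2022), and general mixing masks (Park et al., 2022). All of them rest on second-order expansions.

Other works study the exact Mixup loss. Archambault et al. (2019) relate it to perturbing each input toward another input. Yang et al. (2020) connect it to the thickness of the decision boundary. Chidambaram et al. (2022) describe its nonparametric minimizers on the segments between examples, and Oh and Yun (2023) bound its sample complexity for Gaussian classes. We know of no earlier exact comparison with the adversarial loss over a fixed set, or at a radius set by the average margin.

We use two classical ideas. An attack on a linear model shifts its margins by a support function (see, e.g., Xu et al., 2009). The convex body whose support function is the mean absolute projection is the centroid body (Petty, 1961).

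## 2 Preliminaries

**Notations.** The training set consists of pairs $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i=1,\dots,n$, and $s_i=2y_i-1$. Put
$$g(t)=\frac1{1+e^{-t}},\qquad \ell(t)=\log(1+e^{-t}),\qquad \phi(t)=\ell(t)+\frac t2=\log\Big(2\cosh\frac t2\Big).$$
Both $\ell$ and $\phi$ are convex, $\phi$ is even, and $\ell'(t)=-g(-t)$. The logistic loss of a logit $u$ against $y\in[0,1]$ is
$$l(u,y)=\log(1+e^u)-yu=\phi(u)-(y-\tfrac12)u.$$
A model $f_\theta$ has margins $m_i=s_if_\theta(x_i)$ and training loss $L^{\rm std}(\theta)=\frac1n\sum_i\ell(m_i)$. We write
$$\Theta=\{\theta: m_i\ge0\text{ for all }i\},\qquad M(\theta)=\frac1n\sum_i|m_i|.$$

We assume that the inputs are **centered**, meaning $\sum_ix_i=0$. The robustness proofs of Zhang et al. (2021) use this assumption too.

**Mixup.** Let $\lambda$ have any distribution on $[0,1]$ with
$$\kappa:=\mathbb E[\lambda(1-\lambda)]>0,$$
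and write $\lambda'=1-\lambda$. Always $\kappa\le1/4$, and $\kappa=\frac{\alpha\beta}{(\alpha+\beta)(\alpha+\beta+1)}$ for ${\rm Beta}(\alpha,\beta)$. The Mixup loss is
$$L^{\rm mix}(\theta)=\frac1{n^2}\sum_{i,j}\mathbb E_\lambda\, l\big(f_\theta(\lambda x_i+\lambda'x_j),\ \lambda y_i+\lambda'y_j\big).$$

**Adversarial loss.** For a compact set $K\subset\mathbb R^d$, let
$$L^{\rm adv}(\theta,K)=\frac1n\sum_i\max_{\delta\in K}\,l\big(f_\theta(x_i+\delta),y_i\big).$$
The centroid body of the inputs is
$$Z=\Big\{\frac1n\sum_jt_jx_j:\ t_1,\dots,t_n\in[-1,1]\Big\}.$$
It depends on neither the labels nor the model. For $f_\theta(x)=\theta^\top x$ we have $\max_{\delta\in Z}\theta^\top\delta=M(\theta)$, so
$$L^{\rm adv}(\theta,cZ)=\frac1n\sum_i\ell\big(m_i-cM(\theta)\big)\qquad(c\ge0).\tag{1}$$

## 3 Main Results

We begin with exact lower bounds on the Mixup loss, which take the place of the Taylor expansion. Sections 3.2 and 3.3 apply them.

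### 3.1 The exact regularization effect of Mixup

**Lemma 3.1.** *Let $f_\theta(x)=\theta^\top x$, and let $U,U'$ be independent uniform draws from the list $\theta^\top x_1,\dots,\theta^\top x_n$. For every $\theta\in\mathbb R^d$,*
$$L^{\rm mix}(\theta)=\mathbb E\,\phi(\lambda U+\lambda'U')-\frac{1-2\kappa}{2n}\sum_im_i,\tag{2}$$
$$L^{\rm mix}(\theta)\ge\frac1n\sum_i\ell(m_i-2\kappa m_i),\tag{3}$$
$$L^{\rm mix}(\theta)\ge(1-2\kappa)L^{\rm std}(\theta)+2\kappa\log2.\tag{4}$$

Inequality (3) reduces each margin in proportion to its own size, so it has no effect on a point at the decision boundary. The next lemma reduces all margins by a common amount. It is our main technical result.

**Lemma 3.2.** *Let $U,U'$ be independent copies of an integrable random variable with mean zero. For every fixed $\lambda\in[0,1]$,*
$$\mathbb E\,\phi(\lambda U+\lambda'U')-\frac{1-2\lambda\lambda'}2\,\mathbb E|U|\ \ge\ \mathbb E\,\ell\big(|U|-\lambda\lambda'\,\mathbb E|U|\big).\tag{5}$$

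**Comparison with related work.** Inequality (3) is a direct consequence of Jensen's inequality. It expresses the view of Mixup as shrinkage plus noise (Carratino et al., 2022; Zhang et al., 2021), and it discards the noise. Lemma 3.2 needs that noise, because a point at the boundary is penalized only through the large logits of its partners. Our proof retains it by using the convexity of $\ell(b+W)$ as a function of $\ell(W)$, for $b\ge0$.

### 3.2 Mixup and Adversarial Robustness

**Logistic regression.** We first take $f_\theta(x)=\theta^\top x$.

**Theorem 3.1.** *Fix any mixing distribution with $\kappa>0$.*

*(i) For every centered training set and every $\theta\in\Theta$,*
$$L^{\rm mix}(\theta)\ \ge\ L^{\rm adv}(\theta,\kappa Z).$$

*(ii) For every $c>\kappa$ there is a centered training set, with nonzero inputs, on which*
$$\sup_{\theta\in\Theta}\big[L^{\rm adv}(\theta,cZ)-L^{\rm mix}(\theta)\big]=\infty.$$

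For example, the optimal constant for uniform mixing is exactly $1/6$.

**Remark 3.1 (norm-bounded attacks).** Fix any norm, with dual norm $\|\cdot\|_*$, and a nonzero $\theta\in\Theta$. Let $d_i=|\theta^\top x_i|/\|\theta\|_*$ be the distance from $x_i$ to the decision boundary. By (1), (3) and Theorem 3.1, the Mixup loss dominates the adversarial loss over the ball of radius
$$\max\Big\{\kappa\cdot\frac1n\sum_id_i,\ \ 2\kappa\min_id_i\Big\}.$$

In our notation, Theorem 3.1 of Zhang et al. (2021) uses the Euclidean radii $2\kappa|\cos(\theta,x_i)|\,c_x\sqrt d$, where $c_x\sqrt d\le\min_j\|x_j\|_2$. These are at most $2\kappa d_i$. Thus (3) already gives an exact form of that theorem, with common radius $2\kappa\min_id_i$.

The gain from the average is unbounded. Take $n\ge3$ equally spaced points on the unit circle, labeled by a half-plane through the origin. Then $\min_id_i\le\pi/n$, while $\frac1n\sum_id_i\ge\frac1n\sum_id_i^2=\frac12$. The common radius improves from at most $2\pi\kappa/n$ to at least $\kappa/2$.

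Theorem 3.2 of Zhang et al. (2021) also obtains a radius independent of $n$. It applies only to minimizers of the approximate loss, needs a distributional assumption, and has constants that depend on a bound for the logits. Theorem 3.1 has none of these restrictions.

*Models with training errors.* A minimizer of the Mixup loss need not lie in $\Theta$. To cover this case, define
$$P(\theta)=\frac1n\sum_{i:\,m_i<0}\Big(|m_i|+\frac{M(\theta)}2\Big),\qquad G(\theta)=\log2-L^{\rm std}(\theta).$$
The quantity $P$ measures the training errors and vanishes on $\Theta$. The quantity $G$ is the gain over the zero model.

**Theorem 3.2.** *For every centered training set and every $\theta\in\mathbb R^d$,*
$$L^{\rm adv}(\theta,\kappa Z)\le L^{\rm mix}(\theta)+2\kappa P(\theta).$$
*If $L^{\rm std}(\theta)<\log2$, then*
$$L^{\rm mix}(\theta)\ge L^{\rm adv}(\theta,\tau\kappa Z),\qquad \tau=\frac{G(\theta)}{G(\theta)+P(\theta)}\in(0,1].$$
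*This condition holds at every minimizer of $L^{\rm mix}$, provided $\sum_is_ix_i\ne0$. If $\log2$ is replaced by any larger threshold, even $L^{\rm mix}(\theta)\ge L^{\rm std}(\theta)$ can fail.*

*Several classes.* A simpler argument handles softmax regression, with a smaller constant that does not depend on the number of classes.

**Proposition 3.1.** *Consider linear logits with one-hot labels and the softmax cross-entropy loss on centered inputs. Suppose that the true class has a largest logit at every training point. Then $L^{\rm mix}(\theta)\ge L^{\rm adv}(\theta,\kappa_0Z)$, where $\kappa_0=\frac12\mathbb E[\min(\lambda,\lambda')\,|\lambda-\lambda'|]$.*

**Neural networks.** We return to binary labels. When Mixup is applied to the last hidden layer (Verma et al., 2019), the logits are mixed linearly. Applying Theorem 3.1 to the one-dimensional data $(f_\theta(x_i),y_i)$ gives the following.

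**Corollary 3.1.** *Let $f_\theta$ have an affine output layer and be $\Lambda$-Lipschitz in some norm, with $\Lambda>0$. Suppose that $\sum_if_\theta(x_i)=0$ and $\theta\in\Theta$. Then the last-layer Mixup loss is at least the adversarial loss over the input ball of radius $\kappa M(\theta)/\Lambda$.*

With input mixing, the loss sees the network only on the segments between training points, as in the analysis of Chidambaram et al. (2022). This rules out an exact comparison for general ReLU networks.

**Proposition 3.2.** *Let $d\ge3$, let the inputs be nonzero, and let $f$ be a bias-free ReLU network with at least two hidden layers. For any $\varepsilon,C>0$ there is a bias-free ReLU network $F$ of the same depth with these properties. It has the same Mixup loss as $f$, it agrees with $f$ near every $x_i$, and its adversarial loss over the Euclidean ball of radius $\varepsilon$ exceeds $C$.*

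The second-order statement can still be strengthened. As in Zhang et al. (2021), assume that
$$f_\theta(x_i)=\nabla f_\theta(x_i)^\top x_i,\qquad\nabla^2f_\theta(x_i)=0\qquad(i=1,\dots,n).\tag{6}$$
Bias-free networks with ReLU and max-pooling satisfy these identities almost everywhere. Let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$ and $N_i=\|\hat\Sigma^{1/2}\nabla f_\theta(x_i)\|_2$. The first- and second-order weights in Lemma 3.1 of that paper equal $\mathbb E[2\lambda\lambda']=2\kappa$ and $\mathbb E[\lambda\lambda'^2+\lambda'\lambda^2]=\kappa$. Its approximate Mixup loss is therefore
$$\tilde L^{\rm mix}=\frac1n\sum_i\Big[\ell(m_i)+2\kappa\, g(-m_i)m_i+\frac\kappa2g'(m_i)(m_i^2+N_i^2)\Big].$$
For symmetric compact sets $K_i$, put $H_i=\max_{\delta\in K_i}\nabla f_\theta(x_i)^\top\delta$. The approximate adversarial loss is
$$\tilde L^{\rm adv}=\frac1n\sum_i\Big[\ell(m_i)+g(-m_i)H_i+\frac12g'(m_i)H_i^2\Big].$$

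**Theorem 3.3.** *Assume (6) and $\theta\in\Theta$. Define*
$$A(m)=\kappa\,m\,g(m)\big(4+m\,g(m)\big),\qquad r(m)=\sqrt{\frac{\kappa A(m)}{1+A(m)}}.$$
*Let $K_i$ be the convex hull of the following two sets:*

- *the Euclidean ball of radius $2\kappa|\cos(\nabla f_\theta(x_i),x_i)|\,\|x_i\|_2$, taken as $\{0\}$ if the cosine is undefined;*
- *the ellipsoid $\{r(m_i)\hat\Sigma^{1/2}u:\|u\|_2\le1\}$.*

*Then $\tilde L^{\rm mix}\ge\tilde L^{\rm adv}$. Moreover, $K_i\supseteq\kappa Z$ whenever $m_i\ge1/2$.*

The ball alone recovers Theorem 3.3 of Zhang et al. (2021). The ellipsoid does not shrink when the gradient is nearly orthogonal to the input, as long as the margin $m_i$ stays fixed.

### 3.3 Mixup and Robust Generalization

Because the bounds for linear models are exact, they transfer to test data with no approximation error.

**Theorem 3.4.** *Draw $(x_i,y_i)_{i\le n}$ independently from any distribution whose inputs lie in an affine subspace of dimension $k$. Let $\bar x$ be the sample mean, and form $Z$ and the linear Mixup loss from the inputs $x_i-\bar x$. With probability at least $1-\eta$, every $\theta\in\mathbb R^d$ satisfies*
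$$\mathbb P_{x,y}\Big(\min_{\delta\in\kappa Z}(2y-1)\theta^\top(x+\delta-\bar x)\le0\Big)\le\frac{L^{\rm mix}(\theta)}{\log2}+C\sqrt{\frac{k+1+\log(1/\eta)}n},$$
*where $C$ is an absolute constant.*

No boundedness, moment or separability assumption is needed. By (4), the first term is at least $2\kappa$, so the bound can be small only under mild mixing.

## 4 Conclusion and Future Work

For linear classifiers without training errors, we determined the largest multiple of the centroid body over which the Mixup loss always dominates the adversarial loss. It is $\mathbb E[\lambda(1-\lambda)]$, for every mixing distribution. We have not shown that the factor $\tau$ in Theorem 3.2 or the multiclass constant $\kappa_0$ is optimal. For deep networks with mixed inputs, Proposition 3.2 shows that an exact guarantee must use more than the value of the loss. Weight norms and the bias of the optimizer are natural candidates.

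## References

- G. P. Archambault, Y. Mao, H. Guo, R. Zhang. MixUp as directional adversarial training. arXiv:1906.06875, 2019.
- M. Awais, F. Zhou, C. Xie, J. Li, S.-H. Bae, Z. Li. MixACM: Mixup-based robustness transfer via distillation of activated channel maps. *NeurIPS*, 2021.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- L. Carratino, M. Cissé, R. Jenatton, J.-P. Vert. On Mixup regularization. *JMLR*, 2022.
- M. Chidambaram, X. Wang, Y. Hu, C. Wu, R. Ge. Towards understanding the data dependency of Mixup-style training. *ICLR*, 2022.
- A. Lamb, V. Verma, K. Kawaguchi, A. Matyasko, S. Khosla, J. Kannala, Y. Bengio. Interpolated adversarial training: achieving robust neural networks without sacrificing too much accuracy. *Neural Networks*, 2022.
- S. H. Lim, N. B. Erichson, F. Utrera, W. Xu, M. W. Mahoney. Noisy feature Mixup. *ICLR*, 2022.
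- J. Oh, C. Yun. Provable benefit of Mixup for finding optimal decision boundaries. *ICML*, 2023.
- C. Park, S. Yun, S. Chun. A unified analysis of mixed sample data augmentation: a loss function perspective. *NeurIPS*, 2022.
- C. M. Petty. Centroid surfaces. *Pacific Journal of Mathematics*, 1961.
- V. Verma et al. Manifold Mixup: better representations by interpolating hidden states. *ICML*, 2019.
- H. Xu, C. Caramanis, S. Mannor. Robustness and regularization of support vector machines. *JMLR*, 2009.
- Y. Yang et al. Boundary thickness and robustness in learning models. *NeurIPS*, 2020.
- H. Zhang, M. Cissé, Y. N. Dauphin, D. Lopez-Paz. mixup: beyond empirical risk minimization. *ICLR*, 2018.
- L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani, J. Zou. How does Mixup help with robustness and generalization? *ICLR*, 2021. arXiv:2010.04819.

# Appendix

## A Technical Proofs

Put $\psi(t)=\phi(t)-\log2=\log\cosh(t/2)$. The function
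$$\chi(t)=\frac{\psi(t)}t=\frac12\int_0^1\tanh(ut/2)\,du,\qquad\chi(0)=0,$$
is odd, and it is concave on $[0,\infty)$. Hence $\psi(t)/t^2$ is nonincreasing in $|t|$.

### A.1 Proof of Lemma 3.1

*Identity (2).* Write $u_i=\theta^\top x_i$. The loss of the pair $(i,j)$ is
$$\phi(\lambda u_i+\lambda'u_j)-\tfrac12(\lambda s_i+\lambda's_j)(\lambda u_i+\lambda'u_j).$$
The cross terms $s_iu_j$ and $s_ju_i$ average to zero because $\sum_ju_j=0$. Also $\mathbb E[\lambda^2+\lambda'^2]=1-2\kappa$. This gives (2).

*Inequality (3).* For fixed $\lambda$, conditional Jensen shows that $\mathbb E\phi(\lambda U+\lambda'U')$ is at least both $\mathbb E\phi(\lambda U)$ and $\mathbb E\phi(\lambda'U)$. Average these bounds with weights $\lambda,\lambda'$, and then over $\lambda$. By convexity, the result is at least $\mathbb E\phi((1-2\kappa)U)$. Since $\phi$ is even, (2) now gives (3).

*Inequality (4).* For real $p,q$, put $v_1=\lambda p+\lambda'q$ and $v_2=\lambda'p+\lambda q$. We claim that
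$$\psi(v_1)+\psi(v_2)\ge v_1\big(\lambda\chi(p)+\lambda'\chi(q)\big)+v_2\big(\lambda'\chi(p)+\lambda\chi(q)\big).\tag{7}$$
If $pq\ge0$, this follows from the oddness of $\chi$ and its concavity on $[0,\infty)$.

Otherwise, by symmetry, assume $p=a$ and $q=-b$ with $a\ge b>0$, and $\lambda\ge1/2$. Then $v_1\in[0,a]$ and $v_2\in[-b,a]$. Let $k_a=\psi(a)/a^2$ and $k_b=\psi(b)/b^2$, so $k_a\le k_b$. The two brackets in (7) are
$$\lambda\chi(p)+\lambda'\chi(q)=k_av_1-\lambda'b(k_b-k_a),$$
$$\lambda'\chi(p)+\lambda\chi(q)=k_av_2-\lambda b(k_b-k_a)=k_bv_2-\lambda'a(k_b-k_a).$$
We have $\psi(v_j)\ge k_av_j^2$ for $j=1,2$, which proves (7) if $v_2\ge0$. If $v_2<0$, then $\psi(v_2)\ge k_bv_2^2$, and the left side of (7) exceeds the right side by at least
$$\lambda'(k_b-k_a)(bv_1+av_2)=\lambda'^2(k_b-k_a)(a^2-b^2)\ge0.$$

Take $(p,q)=(U,U')$ in (7) and average. Since $\mathbb E[U\chi(U')]=0$, we get $\mathbb E\psi(\lambda U+\lambda'U')\ge(1-2\kappa)\mathbb E\psi(U)$. Substituting into (2) gives (4). ∎

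### A.2 Proof of Lemma 3.2

#### A.2.1 A scalar inequality

For $0<a\le b$ and $\rho\ge0$, define
$$h=\frac{ab}{a+b},\qquad \xi=h-\frac a2=\frac{a(b-a)}{2(a+b)},$$
$$D_\rho=\ell(b-\rho)-\ell(a+b-\rho)=\int_b^{a+b}g(\rho-t)\,dt.$$
All three are nonnegative. We set them to zero when $a=b=0$.

**Lemma A.1.** *If $0\le\rho\le7/4$, then*
$$\ell(a)+2^\rho D_\rho+(2^\rho-1)\xi+\Big(\frac12-\frac\rho8\Big)h\ \ge\ \log2.\tag{8}$$

*Proof.* Equality holds when $a=b=0$, so let $0<a\le b$. We first record two sets of estimates.

The ratio $g(\rho-t)/g(-t)=(1+e^t)/(1+e^{t-\rho})$ is nondecreasing in $t$. At $t=0$ it equals $2g(\rho)$. At $t=2$ its logarithm is concave in $\rho$, vanishes at $\rho=0$, and equals $\log\frac{1+e^2}2>\log4$ at $\rho=2$. Therefore
$$D_\rho\ge2g(\rho)D_0,\qquad\text{and}\qquad D_\rho\ge2^\rho D_0\ \text{ if }b\ge2.\tag{9}$$

Next, if $a\ge2$ and $v=1-e^{-(b-a)}$, then
$$\ell(a)\ge0.937e^{-a},\qquad D_0\ge0.8e^{-a}(1-v),\qquad\xi\ge v/4.\tag{10}$$
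The first bound holds because $\log(1+z)/z$ decreases and $e^2\ell(2)>0.937$. Applied to $b$, it gives $D_0\ge0.937e^{-b}-e^{-2-b}\ge0.8e^{-b}$, which is the second. For the third, put $z=b-a$. Then $\xi\ge z/(4+z)$ and $v\le2z/(2+z)\le4z/(4+z)$.

*Case 1: $a\ge2$.* Put $\sigma=\frac14-\frac\rho{16}\in[\frac9{64},\frac14]$. The last term on the left of (8) equals $\sigma a+2\sigma\xi$. By (9) and (10), the left side is at least
$$0.937e^{-a}+0.8\cdot4^\rho e^{-a}(1-v)+\sigma a+(2^\rho-1+2\sigma)\frac v4.$$
This is affine in $v$, so it suffices to check $v=1$ and $v=0$.

Let $v=1$. The expression increases in $a\ge2$, because $\sigma>0.937e^{-2}$. Using $2^\rho-1\ge0.69\rho$, it is at least
$$0.126+\frac52\sigma+\frac{0.69}4\rho\ \ge\ 0.75.$$

Let $v=0$. The expression is $Be^{-a}+\sigma a$, where the AM–GM inequality gives
$$B=0.937+0.4\cdot4^\rho+0.4\cdot4^\rho\ge1.59\cdot4^{2\rho/3}.$$
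Minimizing over all real $a$,
$$Be^{-a}+\sigma a\ge\sigma\big(1+\log(B/\sigma)\big)\ge\sigma(1.46+0.92\rho-\log\sigma).$$
Since $\rho=4-16\sigma$, the right side is concave in $\sigma$. Its values at $\sigma=1/4$ and $\sigma=9/64$ exceed $0.711$ and $0.707$, respectively. Both are larger than $\log2$.

*Case 2: $a\le2$.* Since $\ell''\le1/4$, we have
$$\log(2g(\rho))=\log2-\ell(\rho)\ge\rho/2-\rho^2/8.\tag{11}$$
Put $z=1.19\rho-\rho^2/8\ge\rho/2$. Then
$$2^\rho\cdot2g(\rho)\ge e^z\ge1+z+z^2/2\ge1+1.19\rho.$$
By (9), $2^\rho-1\ge0.69\rho$ and $h=\xi+a/2$, the left side of (8) is at least
$$\Big[\ell(a)+D_0+\frac h2\Big]+\rho\Big[1.19D_0+0.565\,\xi-\frac a{16}\Big].\tag{12}$$

*The second bracket is nonnegative.* Let $D_0^*,\xi^*,v^*$ be the quantities for the pair $(2,\max\{b,2\})$. The ratio $D_0/a$ is the average of the decreasing function $g(-t)$ over $[b,b+a]$, so $D_0\ge\frac a2D_0^*$. The formula for $\xi$ gives $\xi\ge\frac a2\xi^*$. By (10), the bracket is at least
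$$\frac a2\big[0.128(1-v^*)+0.141v^*-0.125\big]\ge0.$$

*The first bracket is at least $\log2$.* Put $t=a+b$. We have
$$\ell(a)=\log2-\frac a2+\psi(a),\qquad\psi(a)\ge\frac{\psi(2)}4a^2\ge0.108a^2,\qquad\frac h2=\frac a2-\frac{a^2}{2t}.$$
It therefore suffices to prove
$$\frac{D_0}{a^2}\ge\frac1{2t}-0.108.\tag{13}$$
The function $z\mapsto g(-z)$ is convex on $[0,\infty)$, so Jensen's inequality gives $D_0/a^2\ge g(a/2-t)/a$. For fixed $t$, this lower bound decreases in $a\in(0,2]$, since its logarithmic derivative is at most $1/2-1/a$. We may thus replace $a$ by $\min\{2,t/2\}$ in it. There are three ranges.

- If $t\le4$, the tangent to $g(-z)$ at $z=5/2$ has intercept above $0.251$ and slope above $-0.071$. Hence $g(-3t/4)\ge\frac14-0.054t$. Multiplying by $2/t$ gives (13).
- If $4\le t\le5$, then $g(1-t)\ge g(-3)e^{4-t}\ge0.047(5-t)\ge1/t-0.216$. The last inequality holds at both endpoints, and hence throughout by convexity of $1/t$. Dividing by $2$ gives (13).
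- If $t\ge5$, the right side of (13) is negative.

So (12) is at least $\log2$. ∎

#### A.2.2 Reduction to the scalar inequality

Put $\rho=\lambda\lambda'\mathbb E|U|$. If $\rho=0$, then (5) is an equality. By symmetry, we may assume $\rho>0$ and $0<\lambda\le1/2$. Set $a=\lambda|U|$ and $b=\lambda'|U|$, and define $h,\xi,D_\rho$ as above. Then $\mathbb Eh=\rho$. Write
$$\gamma=\mathbb E\xi=\rho-\tfrac12\mathbb Ea=\tfrac12\lambda(1-2\lambda)\mathbb E|U|\ge0,\qquad\Delta=\ell(\rho)-\mathbb E\ell(a).$$

*Step 1: a tangent inequality.* For $b\ge0$, the function $F_b(t)=\log(1-e^{-b}+e^{t-b})$ is convex, and $F_b(\ell(W))=\ell(b+W)$ for every real $W$. Its tangent at $t=\ell(-\rho)$ gives
$$\ell(b+W)\ge\ell(b-\rho)+w\big(\ell(W)-\ell(-\rho)\big),\qquad w=\frac{(1+e^\rho)e^{-b}}{1+e^{\rho-b}}\in(0,1].\tag{14}$$
Let $W=\lambda U'$ if $U\ge0$, and $W=-\lambda U'$ otherwise. Then
$$\phi(\lambda'U+\lambda U')=\tfrac12(b+W)+\ell(b+W).$$
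Given $U$, the variable $W$ has mean zero. As $\phi$ is even,
$$\mathbb E[\ell(W)\mid U]=\mathbb E\phi(a)=\tfrac12\mathbb Ea+\mathbb E\ell(a)=\ell(-\rho)-(\gamma+\Delta).$$
Also $\frac12\mathbb Eb-\frac12(1-2\lambda\lambda')\mathbb E|U|=\gamma$. Take expectations in (14), and recall that $U,U'$ are exchangeable. The left side of (5) exceeds its right side by at least
$$\gamma+\mathbb ED_\rho-(\gamma+\Delta)\,\mathbb Ew.\tag{15}$$
If $\Delta\le\mathbb ED_\rho$, then $\gamma+\mathbb ED_\rho\ge\max\{0,\gamma+\Delta\}$, and (15) is nonnegative. From now on, assume $\Delta>\mathbb ED_\rho$.

*Step 2: a bound on $\mathbb Ew$.* Direct calculation gives
$$\ell(a)+D_\rho=\log2-\log\Big(1+\tanh\frac a2\,\tanh\frac{b-\rho}2\Big).\tag{16}$$
We claim that this is at least $w\log2$. The claim is clear if $b\le\rho$. If $b>\rho$, then $a\le b$ and $1-w=(1-e^{-b})/(1+e^{\rho-b})$ give
$$\tanh\frac a2\,\tanh\frac{b-\rho}2\le\tanh\frac b2\,\tanh\frac{b-\rho}2=(1-w)^2\,\frac{1-e^{2\rho-2b}}{1-e^{-2b}}\le(1-w)^2.$$
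On $[0,1]$, convexity gives $\log(1+z^2)\le z\log2$. Taking $z=1-w$ proves the claim. Consequently,
$$(\log2)\,\mathbb Ew\le\mathbb E[\ell(a)+D_\rho]<\ell(\rho)\le2^{-\rho}\log2.$$
The last inequality holds because, on $[0,\infty)$,
$$-(\log\ell)'=\frac{1-e^{-\ell}}{\ell}\ge\frac1{2\log2}\ge\log2.$$
Thus $\mathbb Ew\le2^{-\rho}$. Since $\gamma+\Delta>0$, expression (15) is nonnegative once $\gamma+\Delta\le2^\rho(\gamma+\mathbb ED_\rho)$. Equivalently, it remains to prove
$$\ell(\rho)\le\mathbb E\big[\ell(a)+2^\rho D_\rho\big]+(2^\rho-1)\gamma.\tag{17}$$

*Step 3: the range $\rho\le7/4$.* Take expectations in Lemma A.1. The right side of (17) is at least $\log2-\rho/2+\rho^2/8$, which is at least $\ell(\rho)$ by (11).

*Step 4: the range $\rho\ge7/4$.* Put $q=g(-\rho)$. Here $4q\le1\le2^\rho-1$, so it suffices to show
$$\mathbb E[\ell(a)+D_\rho]\ge\ell(\rho)-4q\gamma.\tag{18}$$

If $\lambda\le1/3$, use the tangent bound $\ell(a)\ge\ell(\rho)-q(a-\rho)$. Since $\mathbb Ea-\rho=\lambda^2\mathbb E|U|\le2\gamma$, this gives (18).

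If $\lambda\ge1/3$, we use the pointwise bound
$$\ell(a)+D_\rho\ge\ell(\rho)-q(b-2\rho).\tag{19}$$
For $b\ge\rho$, the left side is at least $\ell(b-\rho)$, and (19) follows from the same tangent bound. For $b<\rho$, the left side is at least $\log2$ by (16), while the right side is at most $\ell(\rho)+2\rho g(-\rho)$. This last function is below $0.68$ at $\rho=7/4$, and its derivative $q(1-2\rho g(\rho))$ is negative from there on. So (19) holds in both cases. Finally,
$$\mathbb Eb-2\rho=\lambda'(1-2\lambda)\mathbb E|U|=2\gamma\lambda'/\lambda\le4\gamma,$$
which gives (18). ∎

### A.3 Proofs related to adversarial robustness

Abbreviate $M=M(\theta)$. For a linear model,
$$\frac1n\sum_im_i=M-\frac2n\sum_{i:\,m_i<0}|m_i|.$$
Insert this into (2) and apply Lemma 3.2 for each value of $\lambda$. Jensen's inequality in $\lambda\lambda'$ then gives, for every $\theta\in\mathbb R^d$,
$$L^{\rm mix}(\theta)\ge\frac1n\sum_i\ell(|m_i|-\kappa M)+\frac{1-2\kappa}n\sum_{i:\,m_i<0}|m_i|.\tag{20}$$

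#### A.3.1 Proof of Theorem 3.1

(i) For $\theta\in\Theta$, the right side of (20) equals $L^{\rm adv}(\theta,\kappa Z)$ by (1).

(ii) Choose an integer $k\ge2$ with $c':=(1-1/k)c>\kappa$, and choose $0<\varepsilon<(c'-\kappa)/k$. In dimension one, take one copy of each of $\pm1$ and $k-1$ copies of each of $\pm\varepsilon$. Label each point by its sign. These inputs are centered, every $\theta>0$ lies in $\Theta$, and $\mu:=\frac1n\sum_i|x_i|\ge1/k$.

Convexity gives $\mathbb E\phi(\lambda U+\lambda'U')\le\mathbb E\phi(U)$. Hence, by (2),
$$L^{\rm mix}(\theta)\le L^{\rm std}(\theta)+\kappa M\le\log2+\kappa\mu\theta.$$
Keep only the points $\pm\varepsilon$ in (1), and use $\ell(t)\ge-t$. This gives
$$L^{\rm adv}(\theta,cZ)\ge(1-1/k)(c\mu-\varepsilon)\theta\ge(c'\mu-\varepsilon)\theta.$$
Since $(c'-\kappa)\mu>\varepsilon$, the difference tends to infinity with $\theta$. ∎

#### A.3.2 Proof of Theorem 3.2

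For $t,\rho\ge0$,
$$\ell(-t-\rho)=t+\rho+\ell(t+\rho)\le t+\rho+\ell(t-\rho).$$
Apply this in (1) with $t=|m_i|$ and $\rho=\kappa M$ at each point with $m_i<0$. Comparing with (20),
$$L^{\rm adv}(\theta,\kappa Z)-L^{\rm mix}(\theta)\le\frac1n\sum_{i:\,m_i<0}(2\kappa|m_i|+\kappa M)=2\kappa P.$$

Inequality (4) says that $L^{\rm std}\le L^{\rm mix}-2\kappa G$. By (1), the map $c\mapsto L^{\rm adv}(\theta,cZ)$ is convex and equals $L^{\rm std}$ at $c=0$. If $G>0$, it follows that
$$L^{\rm adv}(\theta,\tau\kappa Z)\le L^{\rm mix}(\theta)+2\kappa\big(\tau P-(1-\tau)G\big)=L^{\rm mix}(\theta).$$

By (2), $L^{\rm mix}(0)=\log2$ and $\nabla L^{\rm mix}(0)=-\frac{1-2\kappa}{2n}\sum_is_ix_i$. If this gradient is nonzero, every minimizer has $L^{\rm mix}<\log2$, and then $L^{\rm std}<\log2$ by (4).

For the last assertion, take the inputs $\pm1$, each once with each label. For $\theta\ne0$, the loss $L^{\rm std}(\theta)=\phi(\theta)$ takes every value above $\log2$. By (2), strict convexity of $\phi$ and $\kappa>0$, we have $L^{\rm mix}(\theta)<\phi(\theta)$. ∎

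#### A.3.3 Proof of Proposition 3.1

Let $U,U'$ be the logit vectors of two independent uniform training points, so that $\mathbb EU=0$. Put $\Phi(u)=\log\sum_ke^{u_k}$ and $T=\mathbb E\max_kU_k$. By hypothesis, $L^{\rm std}=\mathbb E\Phi(U)-T$.

Fix $\lambda$, and assume $\lambda\le1/2$ by symmetry. As in (2), the Mixup loss for this $\lambda$ is
$$\mathbb E\Phi(\lambda'U+\lambda U')-(1-2\lambda\lambda')T.$$
By Jensen's inequality, the first term is at least $\mathbb E\Phi(\lambda'U)$. Moreover, $\Phi(\lambda'u)\ge\Phi(u)-\lambda\max_ku_k$. The loss is therefore at least $L^{\rm std}+\lambda(1-2\lambda)T$. Averaging over $\lambda$ gives $L^{\rm mix}\ge L^{\rm std}+2\kappa_0T$.

A perturbation in $\kappa_0Z$ changes the difference between logits $j$ and $k$ by at most
$$\kappa_0\mathbb E|U_j-U_k|=2\kappa_0\mathbb E\max(U_j,U_k)\le2\kappa_0T.$$
It therefore raises each loss $\log\sum_ke^{u_k-u_y}$ by at most $2\kappa_0T$. ∎

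#### A.3.4 Proof of Proposition 3.2

Let $V$ be the union of the subspaces ${\rm span}(x_i,x_j)$. It contains all mixed inputs, and it has empty interior because $d\ge3$. Choose points $z_i\notin V$ with $\|z_i-x_i\|_2\le\varepsilon$, no two on a common line through the origin. Let $Q_i$ be the orthogonal projection onto $z_i^\perp$, and put
$$p_i(x)=z_i^\top x-R\,\|Q_ix\|_1.$$
The map $Q_i$ has no zero on the compact set of unit vectors in $V\cup\bigcup_{j\ne i}\mathbb Rz_j$. For large $R$, positive homogeneity therefore makes $p_i$ negative at every nonzero point of this union. Define
$$F=f-B\sum_is_i\max(p_i,0).$$
Each $\max(p_i,0)$ is a bias-free ReLU network with two hidden layers. Being nonnegative, it passes unchanged through further ReLU layers, so $F$ can be realized at the depth of $f$.

The functions $F$ and $f$ agree on $V$ and near each $x_i$. Finally, $s_iF(z_i)=s_if(z_i)-B\|z_i\|_2^2$, which tends to $-\infty$ as $B\to\infty$. ∎

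#### A.3.5 Proof of Theorem 3.3

We compare the $i$-th terms and drop the index. Since $g'(m)=g(m)g(-m)$, it suffices to show
$$H+\frac{g(m)}2H^2\le2\kappa m+\frac{\kappa g(m)}2(m^2+N^2).\tag{21}$$
By (6) and the definition of $K_i$, we have $H=\max\{2\kappa m,\ rN\}$, where $r=r(m)$.

If $H=2\kappa m$, then (21) follows from $4\kappa^2\le\kappa$. If $H=rN$, write $A=A(m)$. The right side of (21) minus the left side is
$$\frac{g(m)(\kappa-r^2)}2N^2+\frac A{2g(m)}-rN\ \ge\ \Big(\sqrt{(\kappa-r^2)A}-r\Big)N=0.$$
Here we used the AM–GM inequality and $\kappa-r^2=\kappa/(1+A)$.

If $m\ge1/2$, then $mg(m)\ge0.311$, so $A\ge\frac43\kappa\ge\kappa/(1-\kappa)$. This is equivalent to $r\ge\kappa$. By Cauchy–Schwarz, $\frac1n\sum_j|u^\top x_j|\le\|\hat\Sigma^{1/2}u\|_2$ for every $u$. Comparing support functions shows that the ellipsoid contains $\kappa Z$. ∎

### A.4 Proof of Theorem 3.4

We use the Vapnik–Chervonenkis inequality in the following form (see Boucheron et al., 2005, Section 3). For a class of events of VC dimension at most $V$, with probability at least $1-\eta$, all empirical frequencies are within $C_0\sqrt{(V+\log(1/\eta))/n}$ of the true probabilities. The constant $C_0$ is absolute.

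Consider the events whose restriction to each label is an affine half-space, possibly empty or everything. On the given affine subspace, this class has VC dimension at most $2(k+1)$. Whatever the sample and $\theta$, it contains the event in the theorem, namely
$$\{(x,y):(2y-1)\theta^\top(x-\bar x)\le\kappa M\}.$$
The empirical frequency of this event is the fraction of indices with $m_i\le\kappa M$.

Every index contributes a nonnegative amount to the right side of (20). If $0\le m_i\le\kappa M$, the contribution is $\frac1n\ell(m_i-\kappa M)\ge\frac1n\log2$. If $m_i<0$, then $1-2\kappa\ge1/2$ shows that the contribution is at least
$$\tfrac1n\big(\ell(|m_i|)+\tfrac12|m_i|\big)=\tfrac1n\phi(m_i)\ge\tfrac1n\log2.$$
The empirical frequency is therefore at most $L^{\rm mix}(\theta)/\log2$, and the theorem follows. ∎
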